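# Imitation without Rationalization: The Swap-Regret Sample Complexity of the Inverse Equilibrium Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the inverse equilibrium problem, an observer sees play in a game whose utilities are unknown linear functions of known features. The observer must produce behavior that, for every possible utility, has no more regret than the players' own. For swap regret, which defines correlated equilibrium, existing guarantees need about $A\log A$ observations when each player has $A$ actions.

We show that exponentially fewer suffice, and for large $A$ we find the optimal number up to constant factors. For accuracy $\varepsilon$ and $K$ features, it is $\Theta(K\log(1/\varepsilon)/\varepsilon^2)$ when features are few and $\Theta(\log A\log K/\varepsilon^4)$ when they are many. One formula covers the whole transition. For features in a Hilbert space it is $\Theta(\log A/\varepsilon^4)$. The lower bounds hold even when two players demonstrate an exact equilibrium and only their true utility is scored. With one feature, imitation takes $O(1/\varepsilon^2)$ observations, whereas MaxEnt ICE can need $\Omega(A\log A)$, and any method can need $\Omega(A/\varepsilon^2)$ to recover the sign of the utility or to transfer to a new game.

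## 1 Introduction

A correlated equilibrium gives each player a reason to obey every recommendation it might receive. An observer of a large game sees few of those recommendations. It is therefore natural to expect that reproducing the players' stability requires watching each action being played.

Waugh, Ziebart and Bagnell (2011) formalized this task as *strong rationality*: under every utility that is linear in known features, the prediction may have no more regret than the true behavior. Their estimator, MaxEnt ICE, maximizes entropy subject to having no more regret than the empirical distribution. Their bound is logarithmic in the number of deviations. For swap regret with $N$ players it reads $O((A\log A+\log NK)/\varepsilon^2)$. They recommend internal regret instead, but converting that guarantee back to swap regret multiplies the error by $A$.

Later results also grow polynomially with $A$. Babichenko, Barman and Peretz (2014) show that the empirical distribution of a correlated equilibrium becomes an approximate equilibrium after $O(A\log A+\log N)$ samples and can need $\Omega(A)$. They also show that testing for equilibrium needs $\Omega(\sqrt A)$. Barbara et al. (2026) obtain linear rates for estimating the payoffs consistent with Nash play. Work on Markov games (Tang et al., 2024; Freihaut et al., 2025) concerns a different obstacle, namely states that the demonstrators do not visit. In online learning, swap regret can be made small in polylogarithmically many rounds, at a cost exponential in $1/\varepsilon$ (Dagan et al., 2024; Peng and Rubinstein, 2024).

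We ask how many observations strong rationality itself requires under swap regret, when any estimator is allowed. The answer is at most logarithmic in $A$. For a fixed number of features it does not depend on the size of the game at all. With many features the optimal dependence on accuracy is $\varepsilon^{-4}$, in contrast to the $\varepsilon^{-2}$ known for internal and external regret.

Our estimator uses a known aggregation scheme. Bousquet, Kane and Moran (2019) learn a distribution that does as well as an unknown one on a finite list of distances, without estimating those distances. Kale, Shaeiri and Talwar (2026) and Aamand et al. (2026) obtain the optimal rate by multiplicative weights, and the former note that their method extends to convex Lipschitz criteria. Appel and Kosoy (2025) give a closely related estimator. Lemma 2 below is a PAC-Bayesian form of this scheme. We combine it with randomized weights, as in Maurey's sampling argument (Pisier, 1981) and margin bounds for classifiers (Schapire et al., 1998; Langford and Shawe-Taylor, 2002). Our contributions are the resulting rates for swap regret, the games that show no estimator can improve on them, and the separation of imitation from transfer.

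We first fix notation, then describe the estimator and state its guarantees. All proofs are in the Appendix.

## 2 Game Theory Background

**Definition 1.** A **linearly parameterized game** has $N$ players, action sets $A_i$ of size at most $A$, where $A\ge2$, and outcomes $\mathcal A=\prod_iA_i$. Each player $i$ and outcome $a$ have a known feature vector $\theta^i_a$. Weights $w$ induce the utilities $u_i(a|w)=\langle\theta^i_a,w\rangle$.

We consider two normalizations, and call vectors that obey them **admissible**.

- In the **$\ell_1$ model**, $\theta^i_a\in[-1,1]^K$ and $\|w\|_1\le1$. This is the geometry of Waugh et al. (2011).
- In the **Hilbert model**, features and weights lie in the unit ball of a Hilbert space of any dimension. Such features appear in Waugh et al. (2013).

For a distribution $\tau\in\Delta_{\mathcal A}$ and a function $u:\mathcal A\to\mathbb R$, the **swap regret** of player $i$ is
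$$R_i(\tau,u)=\max_{f:A_i\to A_i}\mathbb E_{a\sim\tau}\big[u(f(a_i),a_{-i})-u(a)\big].$$
It is convex in each argument, and randomized modifications $f$ do not increase it. Put $R(\tau,w)=\max_iR_i(\tau,u_i(\cdot|w))$. Then $\tau$ is an **$\varepsilon$-correlated equilibrium** for $w$ if $R(\tau,w)\le\varepsilon$.

Throughout, $\varepsilon,\delta\in(0,1)$, logarithms are natural, and asymptotic notation hides only absolute constants.

## 3 Imitation Learning in Matrix Games

The observer knows the features and receives $M$ independent outcomes $a_1,\dots,a_M$ from the true behavior $\sigma$. An estimator, possibly randomized, returns $\hat\sigma\in\Delta_{\mathcal A}$.

### 3.1 Rationality Requirements

**Definition 2.** Behavior $\hat\sigma$ is **$\varepsilon$-strongly rational** for $\sigma$ if
$$R(\hat\sigma,w)\le R(\sigma,w)+\varepsilon\qquad\text{for all admissible }w.$$

In the $\ell_1$ model, the minimax theorem identifies the least such $\varepsilon$ with the slack that $\hat\sigma$ needs in the inverse correlated equilibrium (ICE) constraints of $\sigma$.

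Let $M_{\ell_1}(N,A,K,\varepsilon)$ be the least $M$ such that every game in the $\ell_1$ model has an estimator that, for every $\sigma$, is $\varepsilon$-strongly rational with probability at least $2/3$. Define $M_{\rm Hil}(N,A,\varepsilon)$ likewise.

Our lower bounds apply to an easier task, **equilibrium imitation**. Here $\sigma$ is promised to be an exact correlated equilibrium for an unknown admissible $w^*$. The estimator need only achieve $R(\hat\sigma,w^*)\le\varepsilon$ with probability at least $2/3$.

### 3.2 Noisy Utilities

A player has up to $A^A$ modifications, but at any one outcome it has only $A$ alternatives. As a result, unbiased noise in the utility changes swap regret very little.

**Lemma 1.** *Let $u:\mathcal A\to[-1,1]$. Let $Z$ be a random function on $\mathcal A$ with $\mathbb Ee^{\lambda Z(a)}\le e^{\lambda^2/(2s)}$ for all $a$ and all real $\lambda$. Let $u'$ be $u+Z$ clipped to $[-2,2]$. Then for all $\tau$ and $i$,*
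$$R_i(\tau,u)-\frac1{2s}\;\le\;\mathbb ER_i(\tau,u')\;\le\;R_i(\tau,u)+\sqrt{\frac{2\log 2A}{s}}+\frac1{4s}.$$

No independence across outcomes is needed. We may thus replace $w$ by a coarse random version whose noise has variance about $\varepsilon^2/\log A$.

## 4 Duality and the Estimator

Let $J$ be a finite set of criteria of the form $F_j(q)=\max_{g\in G_j}\langle g,q\rangle$, where each $G_j\subseteq[-4,4]^{\mathcal A}$ is compact and convex. For $|u|\le2$, the regret $R_i(\cdot,u)$ has this form, with $G_j$ the convex hull of the instantaneous regret functions. So does $R(\cdot,w)$ for admissible $w$.

The estimator keeps a distribution over criteria and proposes the behavior of least average regret. The dual solution assigns a best deviation to each criterion. A criterion gains weight when its deviation earns more against the proposal than against the next observation.

> **Algorithm 1.** Input: the sets $G_j$, a positive prior $\pi_1$ on $J$, and $\eta=\varepsilon/288$.
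>
> For $t=1,\dots,M$:
> 1. Find a saddle point $(q_t,(g_{t,j})_{j\in J})$ of $\ \min_{q\in\Delta_{\mathcal A}}\max_{g_j\in G_j}\sum_j\pi_t(j)\langle g_j,q\rangle$.
> 2. Observe $a_t$ and set $y_{t,j}=\langle g_{t,j},q_t\rangle-g_{t,j}(a_t)$.
> 3. Set $\pi_{t+1}(j)\propto\pi_t(j)(1+\eta y_{t,j})$.
>
> Return $\hat\sigma=\frac1M\sum_tq_t$.

For regret criteria, step 1 is a linear program of size polynomial in $|J|$, $N$ and $|\mathcal A|$, since mixtures of modifications are stochastic matrices. The algorithm never estimates the regret of $\sigma$.

**Lemma 2.** *Let $M\ge1152\,(2h+\log(1/\delta))/\varepsilon^2$ and $\bar g_j=\frac1M\sum_tg_{t,j}$. With probability at least $1-\delta$, every distribution $\rho$ on $J$ with $\mathrm{KL}(\rho\|\pi_1)\le h$ satisfies*
$$\mathbb E_{j\sim\rho}F_j(\hat\sigma)\le\mathbb E_{j\sim\rho}\langle\bar g_j,\sigma\rangle+\varepsilon/2\le\mathbb E_{j\sim\rho}F_j(\sigma)+\varepsilon/2.$$

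## 5 Sample Complexity

Our rates are expressed through
$$\Lambda(K,s)=K\log(1+s/K)+s\log(1+K/s).$$
This function is increasing in both arguments and homogeneous of degree one. For integers it is at least $\log\binom{K+s}{s}$.

### 5.1 Prediction of Behavior

**Theorem 1.** *With suitable criteria, Algorithm 1 is $\varepsilon$-strongly rational with probability at least $1-\delta$ after $O((h+\log(1/\delta))/\varepsilon^2)$ observations. One may take*

*(a) $h=\log N+\Lambda(K,\varepsilon^{-2}\log A)$ in the $\ell_1$ model;*

*(b) $h=\Lambda(K,K/\varepsilon)$ in the $\ell_1$ model, and $h=1$ if $K=1$;*

*(c) $h=\log N+\varepsilon^{-2}\log A$ in the Hilbert model.*

The reason for maximizing entropy is that the maximum entropy bounds the log-loss of the prediction. An approximate form of this guarantee is retained.

**Corollary 1.** *With the same order of observations, one can find a distribution $\hat\sigma'$ that, with probability at least $1-\delta$, is $3\varepsilon$-strongly rational and satisfies*
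$$-\sum_a\sigma_a\log\hat\sigma'_a\le H^*+2\varepsilon\log(|\mathcal A|/\varepsilon).$$
*Here $H^*$ is the largest entropy of a behavior that is $3\varepsilon$-strongly rational for the true $\sigma$.*

### 5.2 Optimal Rates

Our main result shows that the three bounds of Theorem 1 give the exact order of the sample complexity.

**Theorem 2.** *There is an absolute $\varepsilon_0>0$ such that the following holds for $\varepsilon\le\varepsilon_0$ and $2\le N\le A$.*

*(a) If $K\ge5$ and $A\ge(\varepsilon^{-1}\log K)^{16}$, then*
$$M_{\ell_1}(N,A,K,\varepsilon)=\Theta\!\left(\frac{\Lambda(K,s)}{\varepsilon^2}\right),\qquad s=\min\left\{\frac{\log A}{\varepsilon^2},\frac K\varepsilon\right\}.$$

*(b) If $A\ge\varepsilon^{-16}$, then $M_{\rm Hil}(N,A,\varepsilon)=\Theta(\varepsilon^{-4}\log A)$.*

*Equilibrium imitation has the same sample complexities.*

Part (a) has three regimes.

| Number of features | Order of the optimal sample size |
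|---|---|
| $K\le\varepsilon^{-1}\log A$ | $\varepsilon^{-2}K\log(1/\varepsilon)$ |
| $\varepsilon^{-1}\log A\le K\le\varepsilon^{-2}\log A$ | $\varepsilon^{-2}K\log\big(1+\frac{\log A}{K\varepsilon^2}\big)$ |
| $K\ge\varepsilon^{-2}\log A$ | $\varepsilon^{-4}\log A\,\log\big(1+\frac{K\varepsilon^2}{\log A}\big)$ |

The last is $\Theta(\varepsilon^{-4}\log A\log K)$ once $K\ge(\varepsilon^{-2}\log A)^2$.

The difficulty in the lower bound is that the estimator need not resemble the demonstrators. Any approximate equilibrium of the true game will do, so all of them must be hard to find. We build a game with $d$ blocks, each hiding one of $n$ labels. The demonstrations are spread evenly over the blocks, and every approximate equilibrium reveals the label of at least one block. The following object stores the labels in the utility weights.

**Definition 3.** A **$(d,n,\gamma)$-design** consists of admissible features $v_{x,y}$, for $x\in[d]$ and $y\in[n]$, and a number $t_0\in[-1,1]$, with the following property. For at least half of the maps $\phi:[d]\to[n]$, there is an admissible $w_\phi$ such that $m_\phi(x,y)=\langle v_{x,y},w_\phi\rangle-t_0$ satisfies, for every $x$,
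$$m_\phi(x,\phi(x))\in[\gamma/2,\gamma],\qquad m_\phi(x,y)\le-\gamma\quad\text{for }y\ne\phi(x).$$

**Lemma 3.** *Let $\gamma=200\varepsilon\le1/2$. Suppose that a $(d,n,\gamma)$-design exists with $n\ge(4d)^4$. Then there is a two-player game in the same model, with one more feature and at most $n^2$ actions per player, in which equilibrium imitation requires more than $d\log n/(8\gamma^2)$ observations.*

Theorem 2 follows by constructing designs with $d\log n$ as large as Theorem 1 allows.

### 5.3 Transfer of Behavior

Waugh et al. (2011) handle prediction and transfer with nearly the same program. Statistically, the two tasks are far apart. Recall that with one feature, prediction takes $O(1/\varepsilon^2)$ observations in every game.

**Theorem 3.** *Let $B\ge2$ be a power of two and $\varepsilon\le1/3$. There are a one-feature game with at most $2B$ actions per player, a second one-feature game, and a family of behaviors $\sigma$ in the first game, with these properties.*

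*(a) Each $\sigma$ is a correlated equilibrium for exactly one $w^*\in\{-1,1\}$.*

*(b) For each $\sigma$, some behavior in the second game has the same regret as $\sigma$ for every $w$.*

*(c) With $M\le B/(450\varepsilon^2)$, no estimator finds $w^*$ with probability at least $2/3$ for every $\sigma$. The same holds for finding an $\varepsilon$-correlated equilibrium of the second game under $w^*$.*

Thus an observer can reproduce the players' stability long before it can tell whether they like or dislike the only feature.

## 6 Comparison with MaxEnt ICE

The gap between Theorem 1 and the earlier bound comes from the estimator and cannot be closed by a better analysis. A small sample appears to have large regret under every utility, which leaves the ICE constraints too weak.

**Theorem 4.** *Let $B=2^b$ with $b\ge2$. There are a one-feature, two-player game with at most $3B$ actions per player and a behavior $\sigma$ with $R(\sigma,w)=0$ for all $w$, such that the following holds. If $1\le M\le B(b-1)/8$, then with probability at least $3/4$ MaxEnt ICE returns a behavior with swap regret $|w|/2$ for every $w$. This holds with swap or internal constraints, and with or without slack.*

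## 7 Conclusion

Under swap regret, strongly rational behavior can be learned from far fewer observations than there are actions. We determined the optimal number for large action sets and showed that utility recovery and transfer do not share this economy.

These results are statistical. Given the game's feature table, Algorithm 1 runs in polynomial time for fixed $K$, and in quasi-polynomial time for fixed $\varepsilon$ in the $\ell_1$ model. We make no efficiency claim in the Hilbert model. We have not optimized the exponent 16, and we do not determine the rates for smaller action sets.

## References

- Aamand, A., Aliakbarpour, M., Chen, J. Y., Silwal, S., Stevens, R., and Zou, L.-Y. A good way to find good hypotheses. arXiv:2612.03066, 2026.
- Appel, A. and Kosoy, V. Regret bounds for robust online decision making. arXiv:2504.06820, 2025.
- Babichenko, Y., Barman, S., and Peretz, R. Empirical distribution of equilibrium play and its testing application. arXiv:1310.7654, 2014.
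- Barbara, A., Poiani, R., Bernasconi, M., and Celli, A. Optimal rates for feasible payoff set estimation in games. *ICML*, 2026.
- Bousquet, O., Kane, D., and Moran, S. The optimal approximation factor in density estimation. *COLT*, 2019.
- Dagan, Y., Daskalakis, C., Fishelson, M., and Golowich, N. From external to swap regret 2.0. *STOC*, 2024.
- Freihaut, T., Viano, L., Nevali, E., Cevher, V., Geist, M., and Ramponi, G. Rate optimal learning of equilibria from data. arXiv:2510.09325, 2025.
- Grønlund, A., Kamma, L., Larsen, K. G., Mathiasen, A., and Nelson, J. Margin-based generalization lower bounds for boosted classifiers. *NeurIPS*, 2019.
- Kale, S., Shaeiri, A., and Talwar, K. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.
- Kashin, B. S. Diameters of some finite-dimensional sets and classes of smooth functions. *Izv. Akad. Nauk SSSR Ser. Mat.* 41, 1977.
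- Langford, J. and Shawe-Taylor, J. PAC-Bayes and margins. *NIPS*, 2002.
- Peng, B. and Rubinstein, A. Fast swap regret minimization and applications to approximate correlated equilibria. *STOC*, 2024.
- Pisier, G. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1981.
- Schapire, R., Freund, Y., Bartlett, P., and Lee, W. S. Boosting the margin. *Annals of Statistics* 26, 1998.
- Tang, J., Swamy, G., Fang, F., and Wu, Z. S. Multi-agent imitation learning: Value is easy, regret is hard. arXiv:2406.04219, 2024.
- Waugh, K., Ziebart, B. D., and Bagnell, J. A. Computational rationalization: The inverse equilibrium problem. *ICML*, 2011. Extended version, arXiv:1308.3506, 2013.

## Appendix

### Noisy Utilities and the Estimator

**Proof of Lemma 1.** The hypothesis gives $\mathbb EZ(a)=0$ and $\mathbb EZ(a)^2\le1/s$. Clipping changes $u+Z$ by at most $(|Z|-1)_+\le Z^2/4$. Hence $|\mathbb Eu'-u|\le1/(4s)$ everywhere. By convexity,
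$$\mathbb ER_i(\tau,u')\ge R_i(\tau,\mathbb Eu')\ge R_i(\tau,u)-\frac1{2s}.$$
For the other direction, $|u'-u|\le|Z|$ gives
$$R_i(\tau,u')\le R_i(\tau,u)+\mathbb E_{a\sim\tau}\Big[\max_{y\in A_i}|Z(y,a_{-i})|-\big(u'(a)-u(a)\big)\Big].$$
Take expectations over $Z$. The sub-Gaussian maximal inequality bounds the first term in brackets by $\sqrt{2\log(2A)/s}$. The second contributes at most $1/(4s)$. ∎

**Proof of Lemma 2.** We have $|y_{t,j}|\le8$, so all weights stay positive. The two saddle point conditions therefore give
$$\langle g_{t,j},q_t\rangle=F_j(q_t)\ \text{ for all }j,\qquad\sum_j\pi_t(j)y_{t,j}\le0\ \text{ for every value of }a_t.$$
By the second condition and induction, $\sum_j\pi_1(j)\prod_t(1+\eta y_{t,j})\le1$. Put $Y_j=\sum_ty_{t,j}$. Since $\log(1+z)\ge z-z^2$ for $|z|\le1/2$,
$$\mathbb E_{j\sim\pi_1}e^{\eta Y_j}\le e^{64\eta^2M}.$$

Put $D_j=\sum_t(g_{t,j}(a_t)-\langle g_{t,j},\sigma\rangle)$. Each $g_{t,j}$ is fixed before $a_t$ is drawn, so Hoeffding's lemma gives $\mathbb Ee^{\eta D_j}\le e^{8\eta^2M}$. By Markov's inequality, with probability at least $1-\delta$,
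$$\mathbb E_{j\sim\pi_1}e^{\eta D_j}\le e^{8\eta^2M}/\delta.$$
Apply the inequality $\mathbb E_\rho X\le\mathrm{KL}(\rho\|\pi_1)+\log\mathbb E_{\pi_1}e^X$ to both bounds and add:
$$\frac1M\mathbb E_\rho[Y_j+D_j]\le\frac{2h+\log(1/\delta)}{\eta M}+72\eta\le\frac\varepsilon2.$$
By the first saddle point condition and convexity,
$$\frac{Y_j+D_j}M=\frac1M\sum_tF_j(q_t)-\langle\bar g_j,\sigma\rangle\ge F_j(\hat\sigma)-\langle\bar g_j,\sigma\rangle.$$
Finally, $\langle\bar g_j,\sigma\rangle\le F_j(\sigma)$ because $\bar g_j\in G_j$. ∎

### Upper Bounds

**Proof of Theorem 1.** Let $W_s=\{w\in s^{-1}\mathbb Z^K:\|w\|_1\le1\}$. Each element is an average of $s$ vectors from $\{0,\pm e_1,\dots,\pm e_K\}$. Thus $\log|W_s|\le\log\binom{2K+s}s\le2\Lambda(K,s)$. All priors below are uniform.

(a) Let $s=\lceil32\log(2A)/\varepsilon^2\rceil$. Use the criteria $R_i(\cdot,u_i(\cdot|w'))$, for all players $i$ and all $w'\in W_s$.

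Given an admissible $w$, let $w'$ be the average of $s$ independent vectors from $\{0,\pm e_1,\dots,\pm e_K\}$, each with mean $w$. By Hoeffding's lemma, $Z(a)=\langle\theta^i_a,w'-w\rangle$ satisfies the hypothesis of Lemma 1. For fixed $i$, the law $\rho$ of $(i,w')$ has divergence at most $\log(N|W_s|)$ from the prior. Write $u=u_i(\cdot|w)$ and $u'=u_i(\cdot|w')$. On the event of Lemma 2, simultaneously for all $i$ and $w$,
$$R_i(\hat\sigma,u)\le\mathbb ER_i(\hat\sigma,u')+\frac1{2s}\le\mathbb ER_i(\sigma,u')+\frac\varepsilon2+\frac1{2s}\le R_i(\sigma,u)+\frac{3\varepsilon}4+\frac3{4s}.\tag{1}$$
The total error is at most $\varepsilon$.

(b) Let $s=\lceil8K/\varepsilon\rceil$. Use the criteria $R(\cdot,w')$ for $w'\in W_s$, and apply Lemma 2 to point masses. Rounding $w$ toward zero gives $w'\in W_s$ with $\|w-w'\|_1\le\varepsilon/8$. This changes each of $R(\hat\sigma,w)$ and $R(\sigma,w)$ by at most $\varepsilon/4$. When $K=1$, the two criteria $R(\cdot,\pm1)$ suffice by positive homogeneity.

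(c) Project onto the span of the features, which we identify with $\mathbb R^K$. Take $s$ as in (a). For $\xi\in\{-1,1\}^{K\times s}$, put $w'_k=s^{-1}\sum_l\xi_{kl}$. The criterion indexed by $(i,\xi)$ is $R_i(\cdot,u')$, where $u'(a)$ is $\langle\theta^i_a,w'\rangle$ clipped to $[-2,2]$.

Given $w$, draw the $\xi_{kl}$ independently with means $w_k$. Hoeffding's lemma gives
$$\mathbb Ee^{\lambda\langle\theta,w'-w\rangle}\le e^{\lambda^2\|\theta\|_2^2/(2s)}.$$
A sign with mean $\mu$ has divergence at most $\mu^2$ from a fair sign. Hence $\mathrm{KL}(\rho\|\pi_1)\le\log N+s\|w\|_2^2\le\log N+s$, and (1) applies again. ∎

**Proof of Corollary 1.** Let $U$ be uniform on $\mathcal A$ and $L=\log(|\mathcal A|/\varepsilon)$. For any distribution $p$, write $p'=(1-\varepsilon)p+\varepsilon U$, and let $H$ denote entropy. Add one criterion with prior weight $1/2$, which increases $h$ by $\log2$. Its set $G_0$ is the convex hull of the functions
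$$g_p(a)=\big((1-\varepsilon)\log p'_a+\varepsilon\langle U,\log p'\rangle\big)/L,\qquad p\in\Delta_{\mathcal A}.$$
They take values in $[-1,0]$, and $\langle g_p,q\rangle=\langle q',\log p'\rangle/L$ is uniquely maximized at $p=q$. So $F_0(q)=-H(q')/L$ and $g_{t,0}=g_{q_t}$. Lemma 2 and concavity of the logarithm give
$$-H(\hat\sigma')\le\langle\sigma',\log\hat\sigma'\rangle+\varepsilon L/2.$$
Replacing $\sigma'$ by $\sigma$ costs at most $\varepsilon L$. Since $R(U,w)\le2$, convexity shows that $\hat\sigma'$ is $3\varepsilon$-strongly rational. In particular $H(\hat\sigma')\le H^*$. ∎

### From Designs to Games

We use the characters of $\Omega=\mathbb F_2^b$, which are the functions $\omega\mapsto(-1)^{y\cdot\omega}$. Under the uniform distribution, the nontrivial characters are orthonormal and have mean zero.

**Proof of Lemma 3.** Choose $b$ with $n<2^b\le2n$, and distinct nontrivial characters $\chi_1,\dots,\chi_n$. Define distributions on $\Omega$ by $\lambda_y(\omega)=2^{-b}(1+2\gamma\chi_y(\omega))$. Under $\lambda_y$, the character $\chi_z$ has mean $2\gamma\mathbf 1[z=y]$.

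*The game.* The columns are the pairs $(x,\omega)\in[d]\times\Omega$, and we call $x$ the block. The rows are the *ordinary rows* $x'\in[d]$ and the *challenges* $(y,z)\in[n]^2$ with $y\neq z$. Each player has at most $n^2$ actions.

For a map $\phi$ that has a weight $w_\phi$, put
$$c\big((y,z),x,\omega\big)=\tfrac12\big(\chi_z(\omega)-\chi_y(\omega)\big)+m_\phi(x,y),$$
so that $|c|\le3$. The payoffs to the row and column players are:

| | block $x=1$ | block $x\ne1$ |
|---|---|---|
| ordinary row $x'$ | $(-\mathbf 1[x'\ne1],\ 0)$ | $(0,\ -\mathbf 1[x'\ne x])$ |
| challenge | $(c,\ -c)$ | $(c,\ -1)$ |

Each payoff has the form $\beta+\langle v,w_\phi\rangle$, where $|\beta|\le2$ and $v\in\{0,\pm v_{x,y}\}$ do not depend on $\phi$. In the $\ell_1$ model, take features $(\beta/2,v)$ and weights $w^*=(2,w_\phi)/4$. In the Hilbert model, divide these features by $\sqrt2$ and multiply these weights by $\sqrt2$. Both choices are admissible and give one quarter of the tabulated payoffs. We work with the table, where the permitted regret is $4\varepsilon$.

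*The demonstrations.* Let $\sigma_\phi$ draw $x$ uniformly, draw $\omega\sim\lambda_{\phi(x)}$, and play row $x$ and column $(x,\omega)$. For every challenge and every block,
$$\mathbb E_{\omega\sim\lambda_{\phi(x)}}\,c\big((y,z),x,\omega\big)\le0.\tag{2}$$
Indeed, the mean equals $-\gamma+m_\phi(x,y)$ if $y=\phi(x)$, and is at most $\gamma+m_\phi(x,y)$ otherwise.

Both players earn zero under $\sigma_\phi$, and no payoff in an ordinary row is positive. Together with (2), this shows that $\sigma_\phi$ is an exact correlated equilibrium.

*Every approximate equilibrium reveals a label.* For any behavior $\tau$, define
$$\hat\phi(x)\in\arg\max_{y\in[n]}\ \mathbb E_\tau\big[\chi_y(\omega)\mathbf 1[\text{the block is }x]\big],$$
breaking ties by the least index. This does not depend on $\phi$. Suppose that $\tau$ has regret at most $4\varepsilon$. We claim that $\hat\phi(x)=\phi(x)$ for some $x$.

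Let $E_1$ be the event that the block is some $x\ne1$ and the row is not the ordinary row $x$. Let $E_2$ be the event that the block is 1 and the row is an ordinary row other than 1. Let $\alpha_1,\alpha_2$ be their probabilities under $\tau$, and put
$$\zeta=\mathbb E_\tau\big[c\,\mathbf 1[\text{the block is 1 and the row is a challenge}]\big].$$

The column player earns $-\alpha_1-\zeta$. By (2), switching to $(1,\omega')$ with a fresh $\omega'\sim\lambda_{\phi(1)}$ earns at least zero in expectation against every row. This switch can be made always, or only when the recommended block is not 1. The row player can replace every ordinary row by row 1. These three deviations give
$$\alpha_1+\zeta\le4\varepsilon,\qquad\alpha_1\le4\varepsilon,\qquad\alpha_2\le4\varepsilon.\tag{3}$$

Suppose that $\hat\phi(x)\ne\phi(x)$ for every $x$. Then $k_x=(\phi(x),\hat\phi(x))$ is a challenge. By the definitions of $\hat\phi$ and of a design,
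$$\mathbb E_\tau\,c(k_x,x,\omega)\ge\gamma/2,$$
where $(x,\omega)$ is the random column.

Let the row player replace each ordinary row $x'$ by $k_{x'}$, and each challenge by $k_1$. Outside $E_1\cup E_2$, this plays $k_x$ in block $x$. It therefore earns at least $\gamma/2-6(\alpha_1+\alpha_2)$. Obeying earns at most $\zeta+3\alpha_1$. By (3),
$$\gamma/2\le4\varepsilon+(\alpha_1+\zeta)+8\alpha_1+6\alpha_2\le64\varepsilon.$$
This contradicts $\gamma=200\varepsilon$ and proves the claim.

*No label can be guessed.* The distribution $\sigma_\phi$ is defined for every $\phi\in[n]^d$. Draw $\phi$ uniformly, and let $P$ be the joint law of $\phi$, the sample and the estimator's randomness. Compute $\hat\phi$ from the estimator's output. Suppose that $M\le d\log n/(8\gamma^2)$.

Fix $x$. Let $Q$ be the same law, except that $\omega$ is uniform whenever the block is $x$. Under $Q$ the label $\phi(x)$ is independent of the output, so $Q(\hat\phi(x)=\phi(x))=1/n$. Moreover,
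$$\mathbb E_Q(dP/dQ)^2=(1+4\gamma^2/d)^M\le\sqrt n.$$
By Cauchy–Schwarz, $P(\hat\phi(x)=\phi(x))\le n^{-1/4}\le1/(4d)$. So some label is guessed correctly with probability at most $1/4$.

On the other hand, at least half of all maps $\phi$ have a weight $w_\phi$. By the claim, a successful estimator would guess some label with probability at least $\frac12\cdot\frac23>\frac14$. ∎

### Construction of Designs

We use Kashin's theorem (1977) in the following form. There is an absolute $\kappa\in(0,1]$ such that, for every $k$, some linear isometry $T:\mathbb R^k\to\mathbb R^{2k}$ of Euclidean spaces satisfies $\|Tz\|_1\ge\kappa\sqrt{2k}\|z\|_2$ for all $z$.

**Lemma 4.** *Features and weights in the Euclidean unit ball of $\mathbb R^k$ can be mapped to admissible features and weights of the $\ell_1$ model in $\mathbb R^{2k}$, so that every inner product between a feature and a weight is multiplied by $\kappa$.*

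**Proof.** Map $w$ to $Tw/\sqrt{2k}$, whose $\ell_1$ norm is at most 1. For a feature $v$, the functional $Tz\mapsto\kappa\sqrt{2k}\langle v,z\rangle$ has norm at most 1 with respect to $\ell_1$. By the Hahn–Banach theorem it is represented by a vector in $[-1,1]^{2k}$. Map $v$ to this vector. ∎

**Proof of Theorem 2.** Put
$$\ell=\log A,\qquad s_0=\ell/\varepsilon^2,\qquad n_0=\lfloor\sqrt A\rfloor,\qquad\gamma=200\varepsilon.$$
We have $\log n_0\ge\ell/3$.

The upper bounds follow from Theorem 1 once the term $\log N\le\ell$ is absorbed. This is immediate in the Hilbert model. In the $\ell_1$ model, use Theorem 1(b) if $s=K/\varepsilon$. Otherwise $K\ge\ell/\varepsilon$, so $\Lambda(K,s_0)\ge\min(K,s_0)\log2\ge\ell\log2$, and we use Theorem 1(a).

For the lower bounds, we may add players with one action and features that are identically zero. By Lemma 3, it suffices to find designs with $(4d)^4\le n\le n_0$ and sufficiently large $d\log n$. In the Hilbert model we need $d\log n=\Omega(s_0)$. In the $\ell_1$ model we need $d\log n=\Omega(\Lambda(K,s))$, using at most $K-1$ features. Below, $C_0$ is a large absolute constant, $c_0$ is a small one, and $\varepsilon_0$ is chosen last.

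*Hilbert model.* Take $n=n_0$, $d=\lfloor1/(4\gamma^2)\rfloor$ and orthonormal vectors $v_{x,y}$. Put $w_\phi=2\gamma\sum_xv_{x,\phi(x)}$ and $t_0=\gamma$. Then $\|w_\phi\|\le1$, and $m_\phi(x,y)$ equals $\gamma$ if $y=\phi(x)$ and $-\gamma$ otherwise. Also $(4d)^4\le\gamma^{-8}\le n_0$ and $d\log n=\Omega(s_0)$.

*Many features: $K\ge C_0s_0$.* We use random signs, as in lower bounds for boosting (Grønlund et al., 2019). Take
$$n=n_0,\qquad d=\left\lfloor\frac{\log(K/s_0)}{100\gamma^2}\right\rfloor\ge\gamma^{-2}.$$
The hypothesis on $A$ gives $(4d)^4\le n_0$. Also $d\log n=\Omega(s_0\log(K/s_0))=\Omega(\Lambda(K,s))$.

Draw the $v_{x,y}$ independently and uniformly from $\{-1,1\}^{K-1}$. Fix $\phi$, and let
$$I=\Big\{k:\sum_xv_{x,\phi(x)}(k)\ge3\gamma d\Big\}.$$
Each coordinate lies in $I$ independently, with some probability $p$.

To bound $p$, give the $d$ signs mean $6\gamma$ instead of zero. By Chebyshev's inequality their sum is then at least $3\gamma d$ with probability at least $1-1/(9\gamma^2d)\ge1/2$. The new law has divergence at most $36\gamma^2d$ from the old. Data processing gives $\frac12\log(1/p)\le36\gamma^2d+\log2$. Hence $p\ge\frac14(K/s_0)^{-0.72}$, and $(K-1)p\ge s_0$ for large $C_0$. Another application of Chebyshev's inequality gives $|I|\ge s_0/2$ with probability at least $3/4$.

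Condition on such a set $I$. The coordinates in $I$ remain independent. By symmetry, the entries $v_{x,\phi(x)}(k)$ have a common mean $\mu\ge3\gamma$, while all other entries have mean zero. By Hoeffding's inequality, all $dn$ averages $|I|^{-1}\sum_{k\in I}v_{x,y}(k)$ are within $\gamma/4$ of their means, except with probability at most
$$2dn\,e^{-s_0\gamma^2/64}=2dnA^{-625}\le1/4.$$

Let $w_\phi$ be $3\gamma/\mu$ times the uniform distribution on $I$. Then $\langle v_{x,\phi(x)},w_\phi\rangle\in[11\gamma/4,13\gamma/4]$, and all other inner products are at most $\gamma/4$. The design inequalities hold with $t_0=9\gamma/4$. Each $\phi$ succeeds with probability at least $1/2$, so some choice of the features serves at least half of all $\phi$.

*Few features: $5\le K\le c_0s_0$.* Let $r=s/K=\min(s_0/K,1/\varepsilon)$. By the choice of $c_0$ and $\varepsilon_0$, we may assume that $r$ exceeds any given absolute constant. Note that $\log r\le\ell/16$. Take
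$$D=\min\left\{\left\lfloor\frac{K-1}2\right\rfloor,\left\lceil\frac{8\ell}{\log r}\right\rceil\right\}\ge2,\qquad d=\left\lfloor\frac{K-1}{2D}\right\rfloor,\qquad n=\min\{n_0,\lceil r^{D/16}\rceil\}.$$

By volume, a maximal $r^{-1/8}$-separated subset of the unit ball of $\mathbb R^{D-1}$ has at least $r^{(D-1)/8}\ge r^{D/16}$ points. Lifting them to a hemisphere gives unit vectors $p_1,\dots,p_n\in\mathbb R^D$ with $\langle p_y,p_z\rangle\le1-r^{-1/4}/2$ for $y\ne z$.

In $(\mathbb R^D)^d$, let $v_{x,y}$ equal $p_y$ in component $x$ and zero elsewhere. Let $w_\phi=d^{-1/2}(p_{\phi(1)},\dots,p_{\phi(d)})$. Apply Lemma 4, which uses $2dD\le K-1$ features, and put $t_0=\kappa/\sqrt d-\gamma$. Then $m_\phi(x,\phi(x))=\gamma$, and every other value of $m_\phi$ is at most $\gamma-\kappa r^{-1/4}/(2\sqrt d)$. So we have a design provided that
$$d\le\frac{\kappa^2}{16\gamma^2\sqrt r}.\tag{4}$$
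We check (4) and $n\ge(4d)^4$ in two cases.

- If $D=\lfloor(K-1)/2\rfloor$, then $d=1$. Inequality (4) holds for small $\varepsilon$ because $r\le1/\varepsilon$. Also $n\ge256$ for large $r$.
- Otherwise $D\ge8\ell/\log r$, so $n=n_0$. Since $K\le s_0/r$, we have $d\le K\log r/(16\ell)\le\log r/(16r\varepsilon^2)$. For large $r$ this gives both (4) and $(4d)^4\le\varepsilon^{-8}/2\le n_0$.

In both cases $D\log r\le9\ell$, so $\log n\ge D\log r/27$. As $dD\ge(K-1)/4$, we obtain $d\log n=\Omega(K\log r)=\Omega(\Lambda(K,s))$.

*The remaining range: $c_0s_0<K<C_0s_0$.* Apply the previous construction with $\lfloor c_0s_0\rfloor$ in place of $K$. It gives $d\log n=\Omega(s_0)$, and here $\Lambda(K,s)=O(s_0)$. ∎

### Games with One Feature

In both proofs below, $\Omega=\mathbb F_2^b$ has size $B$, the characters $\chi_y$ are indexed by nonzero $y\in\Omega$, and the column player's feature is identically zero.

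**Proof of Theorem 3.** The first game has columns $\omega\in\Omega$. It has $B$ ordinary rows $x$ with feature 0, and for each nonzero $y$ a row with feature $\chi_y(\omega)$. Let $\beta=3\varepsilon$. For a sign $\varsigma$ and a map $\phi:[B]\to\Omega\setminus\{0\}$, define a behavior on the ordinary rows by
$$\sigma^\varsigma_\phi(x,\omega)=\big(1-\varsigma\beta\chi_{\phi(x)}(\omega)\big)/B^2.$$
Given $x$, row $\phi(x)$ has mean feature $-\varsigma\beta$, and every other row has mean feature zero. Thus $R(\sigma^\varsigma_\phi,w)=\beta\max(-\varsigma w,0)$. This proves (a), with $w^*=\varsigma$.

The second game has one player and actions $\pm1$, with features $\pm\beta/2$. Playing $\varsigma$ has regret $\beta\max(-\varsigma w,0)$, which proves (b). Any behavior with regret at most $\varepsilon$ under $w^*=\varsigma$ plays $\varsigma$ with probability at least $2/3$. So it remains to show that $\varsigma$ cannot be found.

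Let $P_\varsigma$ be the law of the sample when $\phi$ is uniform. Let $Q$ be its law when $(x,\omega)$ is uniform. The number $X$ of points at which two independent maps agree is binomial with parameters $B$ and $1/(B-1)$. Since $M\beta^2/B\le1/50$, orthonormality gives
$$\mathbb E_Q\Big(\frac{dP_\varsigma}{dQ}\Big)^2=\mathbb E\Big(1+\frac{\beta^2X}B\Big)^M\le\mathbb Ee^{X/50}\le\exp\big(2(e^{1/50}-1)\big)<1.05.$$
Each $P_\varsigma$ is therefore within $\frac12\sqrt{0.05}$ of $Q$ in total variation. So $P_1$ and $P_{-1}$ are at distance less than $1/3$, and no test succeeds with probability $2/3$ under both. ∎

**Proof of Theorem 4.** The columns are $\Omega$ together with $B$ extra columns. There are $B$ ordinary rows with feature 0. For each nonzero $y$ and each sign $\varsigma$, there is a row $(y,\varsigma)$ with feature $\varsigma\chi_y(\omega)$ on $\Omega$ and feature $\varsigma$ on the extra columns. Let $\sigma$ be uniform on pairs of an ordinary row and a column in $\Omega$. Then $R(\sigma,w)=0$ for all $w$.

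Let $U$ be uniform on all outcomes. Against a uniform column, row $(y,\varsigma)$ has mean feature $\varsigma/2$. So $U$ has swap regret $|w|/2$. Its internal regret, the largest gain from modifying a single action, is $|w|/(3B-2)$.

Call a row *rare* if it occurs fewer than $b$ times in the sample. By Markov's inequality, a given observation shares its row with at least $b-1$ others with probability at most $M/(B(b-1))\le1/8$. Hence, with probability at least $3/4$, at least half of the observations lie in rare rows. Assume that this happens.

The columns observed with a rare row span a proper subspace of $\mathbb F_2^b$. So some nontrivial $\chi_y$ equals 1 on all of them. Switching that row to $(y,\operatorname{sign}w)$ gains $|w|$ on each of its observations. The empirical swap regret is thus at least $|w|/2$. Some rare row holds at least a $1/(2B)$ fraction of the sample, so the empirical internal regret is at least $|w|/(2B)\ge|w|/(3B-2)$.

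By Theorem 1 of Waugh et al. (2011), the ICE polytope consists exactly of the behaviors whose regret is at most the empirical regret for every $w$. For either class of modifications, it therefore contains $U$. Since $U$ uniquely maximizes entropy and needs no slack, MaxEnt ICE returns $U$. ∎
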